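# Distributed Proximal-Correction Algorithm over Directed Networks: Detailed Balance and Two Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the directed networks on which the Proximal-Correction algorithm of Gong and Zhang, combined with push-sum, converges for every solvable sum of maximal monotone operators. In dimension at least two, it does so if and only if the mixing matrix satisfies detailed balance. For every other matrix, however close to symmetric, there is a system of linear equations in three unknowns on which the algorithm diverges exponentially for all penalty parameters. Two classes of problems escape this obstruction on every strongly connected network, and neither needs smoothness. For scalar operators, the algorithm converges for every penalty parameter once the weight of the correction is below an explicit bound. For strongly convex costs, it converges once the penalty parameter $\alpha$ is large enough. With doubly stochastic weights, the standard correction and modulus $\mu$, the exact network-independent condition is $\alpha\mu\ge(\sqrt{17}-1)/4$.

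## 1 Introduction

Let $\mathcal G$ be a strongly connected directed graph on $N\ge2$ agents, where agent $i$ holds a maximal monotone operator $T_i:\mathbb R^n\rightrightarrows\mathbb R^n$. The agents send messages along the arcs of $\mathcal G$ in order to

$$
\text{find } z\in\mathbb R^n\quad\text{such that}\quad 0\in\sum_{i=1}^NT_i(z).\tag{1.1}
$$

For undirected graphs, Gong and Zhang [1] solve (1.1) by adding the cumulative correction of EXTRA [2] to the distributed proximal point method. Their Proximal-Correction algorithm, which is P-EXTRA [3] when the operators are subdifferentials, converges for every constant penalty parameter. They suggest that push-sum [4] allows singly stochastic mixing matrices, and they leave the analysis open. We ask: *exactly which mixing matrices preserve convergence, and what remains true for the others?*

Push-sum versions of EXTRA include ExtraPush [5], DEXTRA [6] and PG-ExtraPush [7]. The special case P-ExtraPush in [7] is, for subdifferentials, the iteration studied here. The linear convergence results for these methods use a smooth term, assumptions of strong convexity type, and a network-dependent range of step sizes. The closest work to ours is that of Yuan, Ying, Zhao and Sayed [8]. They prove convergence of the gradient method called exact diffusion under detailed balance. They also give particular unbalanced matrices on which EXTRA diverges for every step size. Their examples do not decide whether detailed balance is necessary.

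Nonsmooth problems on directed graphs have been treated with diminishing penalty parameters [9] or inner consensus loops [10, 11]. Under strong convexity there are also the dual ascent method of Pang [12] and the primal-dual method of Kim and Ahn [13]. The recent rate analysis of Proximal-Tracking, an iteration of the same form as Proximal-Correction, assumes a symmetric matrix [14].

Our results are as follows.

1. For $n\ge2$, the algorithm converges for all solvable problems and all starting data if and only if the mixing matrix satisfies detailed balance (Corollary 5.1). Every other matrix fails on strongly convex quadratics in the plane. It also fails, for all penalty parameters at once, on linear equations in $\mathbb R^3$.
2. For $n=1$, and for coordinatewise operators, detailed balance is unnecessary. A sufficiently weak correction gives convergence for all such operators and all penalty parameters (Theorem 4.2).
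3. For strongly convex costs, which may be nonsmooth and include local constraints, every sufficiently *large* penalty parameter works. We find the best constant (Theorems 4.3 and 5.2) and give rates (Theorem 4.4).

Sufficiency in item 1 adapts the usual energy argument [1–3]. To our knowledge, necessity and items 2 and 3 are new. Our energy inequality for nonsymmetric matrices uses convexity across consecutive iterates, an idea from the theory of Zames–Falb multipliers [15, 16]. The counterexamples build on the slow behavior of splitting methods for nearly parallel subspaces [17], and on the use of linear operators to rule out splittings [18].

Section 2 gives notation, examples and assumptions, and Section 3 describes the algorithm. Section 4 proves the convergence results. Section 5 constructs the counterexamples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notions and Notations

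We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\operatorname{prox}_{\alpha T}=(I+\alpha T)^{-1}$. The rows of $x\in\mathbb R^{N\times n}$ are $x_i^\top$, and $x$ is *consensual* if they are all equal. The relation $V\in T(Z)$ means that $v_i\in T_i(z_i)$ for every $i$. The letters $c>0$ and $\rho\in(0,1)$ denote constants that are independent of the iteration index and may change from line to line.

We use three standard facts [19, Chapter 12]. A maximal monotone operator has a closed graph. It is locally bounded in the interior of its domain. On $\mathbb R$, it is the subdifferential of a proper lower semicontinuous convex function.

**Definition 2.1.** An operator on $\mathbb R^n$ is *coordinatewise* if it is the Cartesian product of $n$ maximal monotone operators on $\mathbb R$.

### 2.2 Examples and Assumptions

**Example 2.1.** Take $T_i=\partial f_i$, where $f_i$ is a separable convex function plus the indicator of a box. Then $T_i$ is coordinatewise. Distributed medians and quantiles are of this form.

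**Example 2.2.** Suppose that the agents have private variables linked by $n$ coupled constraints, as in [1, Example 2.3]. The dual problem has the form (1.1) on $\mathbb R^n$, whatever the dimensions of the private variables. A single shared resource gives $n=1$.

**Assumption 1.** Each $T_i$ is maximal monotone, and (1.1) has a solution.

**Assumption 2 (mixing matrices).**

(a) $W$ is nonnegative and $\mathbf 1^\top W=\mathbf 1^\top$. Moreover, $w_{ij}>0$ exactly when $i=j$ or $\mathcal G$ has an arc from $j$ to $i$.

(b) $\tilde W=W+\beta(I-W)$ for some $\beta\in(0,1/2]$.

We call $\beta$ the *weight of the correction*. The standard choice $\tilde W=(I+W)/2$ is $\beta=1/2$. By the Perron–Frobenius theorem, there is a unique positive vector $\pi$ with $W\pi=\pi$ and $\mathbf 1^\top\pi=N$.

**Definition 2.2.** $W$ satisfies *detailed balance*, or is *reversible*, if $w_{ij}\pi_j=w_{ji}\pi_i$ for all $i,j$.

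A doubly stochastic matrix is reversible exactly when it is symmetric. A single one-way link excludes reversibility.

Put $D=\operatorname{diag}(\pi)$ and $P=D^{-1}WD$, so that $P\mathbf 1=\mathbf 1$ and $\pi^\top P=\pi^\top$. On $\mathbb R^{N\times n}$ we use

$$
\langle x,y\rangle=\frac1N\sum_i\pi_ix_i^\top y_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad
\bar x=\frac1N\sum_i\pi_ix_i,\qquad x_\perp=x-\mathbf 1\bar x^\top .
$$

Then $\langle x,y\rangle=\bar x^\top\bar y+\langle x_\perp,y_\perp\rangle$, and $W$ is reversible exactly when $P$ is self-adjoint.

Jensen's inequality gives $\|Px\|\le\|x\|$. Equality forces $x_i=x_j$ whenever $w_{ij}>0$, so it holds only for consensual $x$. Since $P$ preserves means, there is a largest $\gamma\in(0,1]$ such that

$$
\|Px\|^2\le\|x\|^2-\gamma\|x_\perp\|^2\quad\text{for all }x.\tag{2.1}
$$

Finally, set $\kappa=N/\min_i\pi_i$. If $W$ is doubly stochastic, then $\kappa=N$ and $\gamma=1-\sigma_2^2$, where $\sigma_2$ is the second singular value of $W$.

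## 3 Design of Algorithm

### 3.1 Proximal-Correction with Push-Sum

Choose a positive vector $\phi^0$ with $\mathbf 1^\top\phi^0=N$, for instance $\phi^0=\mathbf 1$. Let $\phi^{k+1}=W\phi^k$ and $D_k=\operatorname{diag}(\phi^k)$. We apply the recursion of [1] to the weighted variable $X^k=D_kZ^k$:

$$
X^{k+1}=\tilde WX^k-\alpha V^{k+1}+\sum_{t=0}^k(W-\tilde W)X^t,\qquad V^{k+1}\in T(Z^{k+1}).\tag{3.1}
$$

With $C=\tilde W-W$ and $U^0=0$, this reads

$$
X^{k+1}+\alpha V^{k+1}=WX^k-U^k,\qquad U^{k+1}=U^k+CX^k.\tag{3.2}
$$

**Algorithm 3.1.** Choose $\alpha>0$, $Z^0$ and $\phi^0$, and set $U^0=0$. For $k=0,1,\dots$, agent $i$ computes

$$
\begin{aligned}
\phi_i^{k+1}&=\textstyle\sum_jw_{ij}\phi_j^k,\qquad \hat x_i^k=\sum_jw_{ij}\phi_j^kz_j^k,\\
z_i^{k+1}&=\operatorname{prox}_{(\alpha/\phi_i^{k+1})T_i}\big((\hat x_i^k-U_i^k)/\phi_i^{k+1}\big),\\
v_i^{k+1}&=(\hat x_i^k-U_i^k-\phi_i^{k+1}z_i^{k+1})/\alpha,\\
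U_i^{k+1}&=U_i^k+\beta(\phi_i^kz_i^k-\hat x_i^k).
\end{aligned}
$$

In each iteration an agent evaluates one resolvent and transmits one vector and one scalar. If $W$ is doubly stochastic and $\phi^0=\mathbf 1$, then $X^k=Z^k$ and (3.1) is exactly the iteration of [1].

### 3.2 Effect of the Push-Sum Weights

Fix a solution $z^*$ and vectors $v_i^*\in T_i(z^*)$ with zero sum. Define

$$
e^k=Z^k-\mathbf 1(z^*)^\top,\quad d^k=e^k-e^{k-1},\quad g^k=\alpha D^{-1}(V^k-V^*),\quad u^k=D^{-1}(U^k+\alpha V^*).
$$

Then $\bar u^k=0$, and monotonicity gives $(e_i^k)^\top g_i^k\ge0$ for $k\ge1$. With $\varepsilon^k=(D^{-1}D_k-I)Z^k$, the recursion (3.2) becomes

$$
\begin{aligned}
e^{k+1}+g^{k+1}&=Pe^k-u^k+P\varepsilon^k-\varepsilon^{k+1},\\
u^{k+1}&=u^k+\beta(I-P)(e^k+\varepsilon^k).
\end{aligned}\tag{3.3}
$$

Taking means, we obtain

$$
\bar d^{k+1}+\bar g^{k+1}=\bar\varepsilon^k-\bar\varepsilon^{k+1},\qquad\text{where}\quad \bar g^k=\frac\alpha N\sum_iv_i^k.\tag{3.4}
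$$

Let $M_k=1+\max_{j\le k}\|e^j\|$. Since $\phi^k\to\pi$ geometrically, $\|\varepsilon^k\|\le c\rho^kM_k$. By (3.3), $\|u^{k+1}\|+\|g^k\|\le c(k+1)M_k$.

We write $\mathcal R_k$ for any real quantity satisfying

$$
|\mathcal R_k|\le c\rho^kM_{k+1}^2.
$$

Every term containing $\varepsilon^{k-1}$, $\varepsilon^k$ or $\varepsilon^{k+1}$ in the quadratic expansions below is of this kind, because a factor $k+1$ can be absorbed by increasing $\rho$. If $\phi^0=\pi$, these terms vanish.

## 4 Convergence Analysis

We first dispose of the remainders $\mathcal R_k$ and derive an energy inequality that needs no symmetry. We then treat reversible networks, coordinatewise operators and strongly convex costs in turn.

**Lemma 4.1.** Suppose that real sequences $\{E_k\}$ and $\{\Delta_k\}$ satisfy, for $k\ge1$,

$$
E_k\ge\beta(\|e^k\|^2-\|e^{k-1}\|^2),\qquad\Delta_k\ge0,\qquad E_{k+1}+\Delta_k\le E_k+\mathcal R_k.
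$$

Then $M_k^2=O(k)$, the sequence $\{E_k\}$ has a finite limit, and $\sum_k\Delta_k<\infty$.

**Proof.** Let $S_k=1+|E_1|+\sum_{j=1}^{k-1}|\mathcal R_j|$. Then $E_j\le S_k$ for $j\le k$, and summing the first hypothesis gives $M_k^2\le ckS_k$. Hence

$$
S_{k+1}\le S_k+c(k+1)\rho^kS_{k+1}.
$$

The coefficients $c(k+1)\rho^k$ are summable, so $\{S_k\}$ is bounded. Thus $M_k^2=O(k)$, and every remainder of type $\mathcal R_k$ is summable.

The sequence $E_k+\sum_{j\ge k}|\mathcal R_j|$ is nonincreasing, so $E_k$ has a limit in $[-\infty,\infty)$. By the first hypothesis, a negative limit would force $\|e^k\|^2\to-\infty$. The limit is therefore finite, and summation gives $\sum_k\Delta_k<\infty$. ∎

Suppose now that $T_i=\partial f_i$, with $f_i$ proper, lower semicontinuous and convex. Let $m\ge0$ be such that all the functions

$$
h_i(x)=\frac\alpha{\pi_i}\big(f_i(z^*+x)-f_i(z^*)-(v_i^*)^\top x\big)-\frac m2|x|^2
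$$

are convex. The value $m=0$ is always allowed. Since $h_i(0)=0$ and $0\in\partial h_i(0)$, we have $h_i\ge0$. For $k\ge1$, put

$$
h(x)=\frac1N\sum_i\pi_ih_i(x_i),\qquad \eta^k=g^k-me^k,\qquad F_k=\langle e^k,\eta^k\rangle-h(e^k).
$$

Then $\eta_i^k\in\partial h_i(e_i^k)$. The subgradient inequality at $e^k$, tested at $0$ and at $e^{k+1}$, together with $h\ge0$, gives

$$
0\le F_k\le\langle e^k,\eta^k\rangle,\qquad F_{k+1}-F_k\le\langle e^{k+1},\eta^{k+1}-\eta^k\rangle.\tag{4.1}
$$

Define $s^k=e^k-(1-\beta)e^{k-1}$ and

$$
\begin{aligned}
\chi(m)&=m^2+(2-3\beta)m-2\beta,\\
E_k&=\beta(\|e^k\|^2-\|e^{k-1}\|^2)+\beta m\|e^k\|^2+(1+\beta m)\|d^k\|^2+2\beta F_k.
\end{aligned}
$$

**Lemma 4.2.** In this setting, under Assumptions 1 and 2, we have for $k\ge1$

$$
E_{k+1}+\chi(m)\|d^{k+1}\|^2+\beta(1+m-\beta)\|d^{k+1}-d^k\|^2+\gamma\|s^k_\perp\|^2\le E_k+\mathcal R_k.\tag{4.2}
$$

**Proof.** Subtract two consecutive instances of the first equation in (3.3), and use the second. Up to terms linear in $\varepsilon^{k-1},\varepsilon^k,\varepsilon^{k+1}$, this gives

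$$
\beta e^{k-1}+(1+m)d^{k+1}+\eta^{k+1}-\eta^k=Ps^k.
$$

The left side equals $a+b$, where

$$
a=\beta e^k+(1+m-\beta)d^{k+1},\qquad b=\beta(d^{k+1}-d^k)+\eta^{k+1}-\eta^k.
$$

Taking squared norms, dropping $\|b\|^2$ and using (2.1), we get

$$
\|a\|^2+2\langle a,b\rangle\le\|s^k\|^2-\gamma\|s^k_\perp\|^2+\mathcal R_k.\tag{4.3}
$$

We can also write $a=\beta e^{k+1}+(1+m-2\beta)d^{k+1}$, and $1+m-2\beta\ge0$. Thus (4.1) and monotonicity give

$$
\langle a,\eta^{k+1}-\eta^k\rangle\ge\beta(F_{k+1}-F_k).
$$

For the other terms, use the identities

$$
\begin{aligned}
2\langle e^k,d^{k+1}\rangle&=\|e^{k+1}\|^2-\|e^k\|^2-\|d^{k+1}\|^2,\\
2\langle e^k,d^k\rangle&=\|e^k\|^2-\|e^{k-1}\|^2+\|d^k\|^2,\\
2\langle d^{k+1},d^{k+1}-d^k\rangle&=\|d^{k+1}\|^2-\|d^k\|^2+\|d^{k+1}-d^k\|^2.
\end{aligned}
$$

They yield

$$
\begin{aligned}
\|a\|^2+2\beta\langle a,d^{k+1}-d^k\rangle={}&\beta^2\|e^{k-1}\|^2+\beta(1+m)\big(\|e^{k+1}\|^2-\|e^k\|^2-\|d^k\|^2\big)\\
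&+(1+m)(1+m-2\beta)\|d^{k+1}\|^2\\
&+\beta(1+m-\beta)\|d^{k+1}-d^k\|^2
\end{aligned}
$$

and

$$
\|s^k\|^2=\beta^2\|e^{k-1}\|^2+\beta(\|e^k\|^2-\|e^{k-1}\|^2)+(1-\beta)\|d^k\|^2.\tag{4.4}
$$

Substitute these relations into (4.3). Since $(1+m)(1+m-2\beta)=1+\beta m+\chi(m)$, the result is (4.2). ∎

### Convergence on Reversible Networks

**Theorem 4.1.** Under Assumptions 1 and 2, suppose that $W$ is reversible. For every $\alpha>0$, all sequences $\{z_i^k\}$ converge to the same solution $z^\infty$ of (1.1), and each $\{v_i^k\}$ converges to an element of $T_i(z^\infty)$.

**Proof.** **Step 1.** The operator $\Lambda=I-P$ is self-adjoint. By (2.1), its spectrum lies in $[0,2)$ and it has an inverse $\Lambda^\dagger$ on the matrices of mean zero. Write $[x]^2=\langle x,\Lambda x\rangle$ and

$$
H_k=\|e^k\|^2+\beta^{-1}\langle u^{k+1},\Lambda^\dagger u^{k+1}\rangle.
$$

By (3.3), $d^{k+1}+u^{k+1}=-g^{k+1}-(1-\beta)\Lambda e^k$ up to terms linear in $\varepsilon^k,\varepsilon^{k+1}$. Therefore

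$$
\begin{aligned}
H_{k+1}-H_k&=2\langle e^{k+1},d^{k+1}+u^{k+1}\rangle-\|d^{k+1}\|^2+\beta[e^{k+1}]^2+\mathcal R_k\\
&\le-2(1-\beta)\langle e^{k+1},\Lambda e^k\rangle-\|d^{k+1}\|^2+\beta[e^{k+1}]^2+\mathcal R_k\\
&=-\big(\|d^{k+1}\|^2-\tfrac12[d^{k+1}]^2\big)-(\tfrac12-\beta)[e^{k+1}+e^k]^2-\beta[e^k]^2+\mathcal R_k.
\end{aligned}
$$

By Lemma 4.1, $H_k$ converges, $d^k\to0$ and $e^k_\perp\to0$. It follows from (3.3) that $g^k+u^{k+1}\to0$ and that $\{(Z^k,V^k)\}$ is bounded.

**Step 2.** Let $(Z^\infty,V^\infty)$ be a cluster point. Then $Z^\infty$ is consensual, $V^\infty\in T(Z^\infty)$, and $\mathbf 1^\top V^\infty=0$ by (3.4). We may therefore take this pair as the reference pair in Section 3.2. The corresponding $H_k$ converges, and it tends to zero along a subsequence. Hence $H_k\to0$, which gives $e^k\to0$ and $g^k\to0$. ∎

### Convergence for Coordinatewise Operators

For $m=0$ we have $\chi(0)=-2\beta$, so (4.2) has one term of the wrong sign. Mixing can absorb its nonconsensual part when $\beta$ is small, but it has no effect on the consensual part. In dimension one, that part is controlled by

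$$
\Gamma(x)=h(x)-\inf_{r\in\mathbb R}h(x-r\mathbf 1).
$$

This is the decrease in cost available from a common shift of all agents. It is finite and nonnegative on $\operatorname{dom}h$.

**Proposition 4.1.** Let $n=1$ and $x,x'\in\operatorname{dom}h$. If $g_i\in\partial h_i(x_i)$ for all $i$, then

$$
\Gamma(x)-\Gamma(x')\le\max_i\ \bar g\,(x_i-x_i').
$$

The proof is in Appendix A. The bound involves only the mean $\bar g$, although the individual $g_i$ may be arbitrarily large.

**Theorem 4.2.** Under Assumptions 1 and 2, suppose that every $T_i$ is coordinatewise and that

$$
\beta\le\frac{\gamma}{2\kappa+\gamma}.\tag{4.5}
$$

For every $\alpha>0$, all sequences $\{z_i^k\}$ converge to the same solution of (1.1), and

$$
\sum_{k\ge1}\Big(\|Z^k_\perp\|^2+\Big|\sum_iv_i^k\Big|^2\Big)<\infty.\tag{4.6}
$$

**Proof.** The iteration decouples by coordinates, so we assume $n=1$. Then each $T_i$ is a subdifferential, and we use Lemma 4.2 with $m=0$.

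**Step 1.** Let $y\in\mathbb R^N$ have mean zero, and let $\mathbf 1_i$ be the $i$th unit vector. Applying Cauchy–Schwarz to $y_i=\langle y,(N/\pi_i)\mathbf 1_i-\mathbf 1\rangle$ gives $y_i^2\le(\kappa-1)\|y\|^2$. Proposition 4.1 and (3.4) now imply

$$
\begin{aligned}
\Gamma(e^{k+1})-\Gamma(e^k)&\le-|\bar d^{k+1}|^2+\sqrt{\kappa-1}\,|\bar d^{k+1}|\,\|d_\perp^{k+1}\|+\mathcal R_k\\
&\le-\tfrac12\|d^{k+1}\|^2+\tfrac\kappa2\|d_\perp^{k+1}\|^2+\mathcal R_k.
\end{aligned}\tag{4.7}
$$

**Step 2.** Define

$$
G_k=E_k+4\beta\Gamma(e^k)+\gamma\beta\|e_\perp^{k-1}\|^2-\gamma(1-\beta)\|d_\perp^k\|^2.
$$

Since $\gamma\le1$, we have $G_k\ge\beta(\|e^k\|^2-\|e^{k-1}\|^2)$. Add $4\beta$ times (4.7) to (4.2), and expand $\|s_\perp^k\|^2$ as in (4.4). This gives

$$
G_{k+1}+\gamma\beta^2\|e_\perp^{k-1}\|^2+\big(\gamma(1-\beta)-2\beta\kappa\big)\|d_\perp^{k+1}\|^2\le G_k+\mathcal R_k.
$$

The last coefficient on the left is nonnegative by (4.5). Lemma 4.1 gives $M_k^2=O(k)$ and $\sum_k\|e_\perp^k\|^2<\infty$. Hence $\sum_k\|d^k_\perp\|^2<\infty$, and summing (4.7) gives $\sum_k\|d^k\|^2<\infty$. With (3.4), this proves (4.6).

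**Step 3.** Put $t_k=\max_i|e_i^k-\bar e^k|$ and $\sigma_k=|\bar\varepsilon^k-\bar\varepsilon^{k+1}|$. Then $t_k\to0$ and $\sum_k\sigma_k<\infty$.

Suppose that $|\bar e^{k+1}|>t_{k+1}$. Every $e_i^{k+1}$ then has the sign of $\bar e^{k+1}$. By monotonicity, every $g_i^{k+1}$ is zero or has that sign too. Thus (3.4) gives

$$
|\bar e^{k+1}|+\frac1N\sum_i\pi_i|g_i^{k+1}|\le|\bar e^k|+\sigma_k.\tag{4.8}
$$

In all cases, therefore, $|\bar e^{k+1}|\le\max\{t_{k+1},|\bar e^k|+\sigma_k\}$. By induction,

$$
|\bar e^l|\le\max\Big\{|\bar e^k|,\ \sup_{j>k}t_j\Big\}+\sum_{j\ge k}\sigma_j\qquad(l>k).
$$

Comparing upper and lower limits shows that $|\bar e^k|$ converges.

If the limit is zero, then $z_i^k\to z^*$ for all $i$. Otherwise (4.8) holds for all large $k$, so $g^k\to0$. Since $\bar d^k\to0$, the sign of $\bar e^k$ is eventually constant. Thus all $z_i^k$ converge to one point $z^\infty$, while $v_i^k\to v_i^*$. The graphs are closed, so $v_i^*\in T_i(z^\infty)$ and $z^\infty$ solves (1.1). ∎

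### Convergence for Strongly Convex Costs

Let $m_\beta$ be the positive root of $\chi$:

$$
m_\beta=\frac{\sqrt{4-4\beta+9\beta^2}-2+3\beta}{2},\qquad m_{1/2}=\frac{\sqrt{17}-1}{4}.
$$

**Theorem 4.3.** Under Assumptions 1 and 2, let $T_i=\partial f_i$, where $f_i$ is proper, lower semicontinuous and $\mu_i$-strongly convex. If

$$
\alpha\mu_i\ge m_\beta\,\pi_i\qquad(i=1,\dots,N),\tag{4.9}
$$

then every $\{z_i^k\}$ converges to the unique solution $z^*$, and $\sum_iv_i^k\to0$.

For doubly stochastic $W$ we have $\pi_i=1$, so (4.9) contains no information about the network. In general $\pi_i\le N$.

**Proof.** **Step 1.** We show that, for $m\ge m_\beta$, the quadratic form

$$
E_k-2\beta F_k=\beta m\|e^k\|^2+2\beta\langle e^k,d^k\rangle+(1-\beta+\beta m)\|d^k\|^2\tag{4.10}
$$

is positive definite in $(e^k,d^k)$. This means that $\psi(m)=m(1-\beta+\beta m)-\beta$ is positive. As $\psi$ is increasing on $[0,\infty)$, it suffices to check $m=m_\beta$. Direct calculation gives

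$$
2\psi(m)=\chi(m)+m\big(\beta-(1-2\beta)m\big),\qquad
\chi\Big(\frac\beta{1-\beta}\Big)=\frac{\beta^3}{(1-\beta)^2}>0.
$$

The second relation implies $(1-\beta)m_\beta<\beta$. The first then gives $\psi(m_\beta)>0$.

**Step 2.** By (4.9), we may take $m=m_\beta$ in Lemma 4.2. Lemma 4.1 shows that $E_k$ converges, $d^{k+1}-d^k\to0$, and $\sum_k\|s_\perp^k\|^2<\infty$. By Step 1, $\{e^k\}$ is bounded.

For each fixed $j\ge1$ we have $e^{k+j}-e^k-jd^k\to0$. Hence $\limsup_k\|d^k\|\le2\sup_k\|e^k\|/j$, and so $d^k\to0$. By (3.4), $\bar g^k\to0$.

Also, $e_\perp^k=(1-\beta)e_\perp^{k-1}+s_\perp^k$, so Young's convolution inequality gives $\sum_k\|e_\perp^k\|^2<\infty$.

**Step 3.** Summing the second equation of (3.3) and applying Cauchy–Schwarz gives $\|u^k\|=O(\sqrt k)$. The first equation then gives $\|g^k\|=O(\sqrt k)$. By square summability, $\sqrt k\,\|e_\perp^k\|\to0$ along some subsequence. Along it, (4.1) yields

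$$
m\|e^k\|^2+F_k\le\langle e^k,g^k\rangle\le\|e^k\|\,|\bar g^k|+\|e_\perp^k\|\,\|g^k\|\to0.\tag{4.11}
$$

Thus the limit of $E_k$ is zero, and Step 1 gives $e^k\to0$. ∎

### Convergence Rate

**Theorem 4.4.** In Theorem 4.3, suppose that all inequalities in (4.9) are strict.

(a) If $z^*$ is interior to every $\operatorname{dom}T_i$, then $|z_i^k-z^*|^2=O(1/k)$.

(b) Suppose that $|v-v_i^*|\le c|z-z^*|$ for all $i$, all $z$ near $z^*$ and all $v\in T_i(z)$. Then every $\{z_i^k\}$ converges R-linearly.

**Proof.** Take $m=\min_i\alpha\mu_i/\pi_i$, so that $\chi(m)>0$, and put $r_k=\|d^k\|+\|e_\perp^k\|$. We have

$$
\|d^k\|\le\|d^{k+1}\|+\|d^{k+1}-d^k\|,\qquad \beta e_\perp^k=s_\perp^k-(1-\beta)d_\perp^k.
$$

Since $\{M_k\}$ is bounded, (4.2) implies

$$
E_{k+1}\le E_k-c_1r_k^2+c\rho^k\tag{4.12}
$$

for some $c_1>0$. The two inequalities in (4.11) hold for every $k$. Together with (4.10) and (3.4), they give

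$$
E_k\le c\big(r_k^2+(\|e^k\|+\|g^k\|)(r_k+\rho^k)\big).\tag{4.13}
$$

In case (a), $\{g^k\}$ is bounded, so $E_k\le c(r_k+\rho^k)$. Then (4.12) becomes $E_{k+1}\le E_k-c_2E_k^2+c\rho^k$ with $c_2>0$. For large $K$, the positive sequence $a_k=E_k+K\rho^k$ satisfies

$$
a_{k+1}\le a_k-c_2E_k^2-\rho^k\le a_k-c_3a_k^2
$$

with $c_3>0$. Hence $1/a_{k+1}\ge1/a_k+c_3$, and $E_k=O(1/k)$.

In case (b), $\|e^k\|+\|g^k\|\le c\sqrt{E_k}$ for large $k$. Then (4.13) gives $E_k\le c(r_k^2+\rho^k)$, and (4.12) shows that $E_k$ decays geometrically.

In both cases the claim follows from $\|e^k\|^2\le cE_k$. ∎

## 5 Counterexamples

We say that the algorithm *diverges exponentially* if $\limsup_k\|Z^k\|^{1/k}>1$ for all $Z^0$ outside a proper linear subspace.

Lemmas 5.1 and 5.2 and Theorem 5.1(a) hold for more general correction matrices. In them, Assumption 2(b) may be replaced by

$$
\mathbf 1^\top C=0,\qquad\operatorname{null}\{C\}=\operatorname{span}\{\pi\}.\tag{5.1}
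$$

Put $L=CD$, so that $L\mathbf 1=L^\top\mathbf 1=0$. Under Assumption 2(b), $L$ is symmetric exactly when $W$ is reversible.

In all our examples, (3.2) iterates a linear map

$$
\mathcal A(X,U)=\big(\mathcal J(WX-U),\ U+CX\big)\qquad\text{on }\{(X,U):\mathbf 1^\top U=0\},
$$

where $\mathcal J$ acts on row $i$ by a matrix $J_i$. We first check that the start $U^0=0$ cannot hide an unstable eigenvalue.

**Lemma 5.1.** If $\mathcal A$ has an eigenvalue $\zeta$ with $|\zeta|>1$, then the algorithm diverges exponentially.

**Proof.** Let $\ell(X,U)=\ell_1(X)+\ell_2(U)$ be a nonzero complex-valued linear functional with $\ell\circ\mathcal A=\zeta\ell$. If $\ell_1=0$, evaluation at $X=0$ gives $\ell_2=\zeta\ell_2$, and so $\ell=0$. Thus $\ell_1\ne0$. The claim follows from

$$
\ell(X^k,U^k)=\zeta^k\ell_1(D_0Z^0),\qquad\|X^k\|+\|U^k\|\le c\sum_{t\le k}\|Z^t\|.\qquad\blacksquare
$$

### Necessity of Detailed Balance

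Write $z=(p,y)\in\mathbb R^{n-1}\times\mathbb R$. Let $B\in\mathbb R^{N\times(n-1)}$ have rows $b_i^\top$, let $R=\operatorname{diag}(r_1,\dots,r_N)$ with $r_i\ge0$, and let $\theta>0$. Take $T_i=\partial f_i$, where

$$
f_i(p,y)=\frac{(y-\theta b_i^\top p)^2}{2\alpha\theta r_i}.\tag{5.2}
$$

If $r_i=0$, we interpret $f_i$ as the indicator of the hyperplane $y=\theta b_i^\top p$. With $a_i=(-\theta b_i,1)$ and $\phi^0=\pi$, solving the proximal step gives

$$
J_i=I-\frac{a_ia_i^\top}{|a_i|^2+\theta r_i\pi_i}.\tag{5.3}
$$

If $R=0$, the $J_i$ are orthogonal projections, and (5.3) holds for every $\phi^0$ and every $\alpha$.

**Lemma 5.2.** On $\mathbb R^{n-1}\times\{u\in\mathbb R^N:\mathbf 1^\top u=0\}$, define

$$
\mathcal S(p,u)=\big(-B^\top u/N,\ L(Bp-Ru)\big).
$$

For each eigenvalue $\nu$ of $\mathcal S$, the map $\mathcal A_\theta$ given by (5.3) has an eigenvalue $1+\theta\nu+o(\theta)$ as $\theta\to0$.

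**Proof.** This is an instance of the reduction process in [20, Chapter II], and we give the details. Formula (5.3) is analytic at $\theta=0$, with

$$
J_i(p,y)=(p,0)+\theta\,(b_iy,\ b_i^\top p+r_i\pi_iy)+O(\theta^2).\tag{5.4}
$$

Split the columns as $X=(X_p,X_y)$ and $U=(U_p,U_y)$. Define

$$
\mathcal I(p,u)=\big((\pi p^\top,0),(0,u)\big),\qquad
\mathcal P(X,U)=\big(X_p^\top\mathbf 1/N,\ U_y+CX_y\big).
$$

By (5.1), the fixed space of $\mathcal A_0$ is exactly the range of $\mathcal I$. Substitution gives $\mathcal P\mathcal I=I$ and $\mathcal P\mathcal A_0=\mathcal P$. Relative to $\operatorname{range}\mathcal I\oplus\operatorname{null}\mathcal P$, we therefore have $\mathcal A_0=\operatorname{diag}(I,\mathcal B)$, with $\mathcal B-I$ invertible.

At the point $\mathcal I(p,u)$, row $i$ of $WX-U$ is $(\pi_ip,-u_i)$. Hence (5.4) gives $\mathcal P\mathcal A_\theta\mathcal I=I+\theta\mathcal S+O(\theta^2)$. The off-diagonal blocks of $\mathcal A_\theta$ are $O(\theta)$. If $q$ is the order of $\mathcal S$, factoring $\theta$ from the first $q$ rows shows that

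$$
\theta^{-q}\det\big(\mathcal A_\theta-(1+\theta\nu)I\big)\to\det(\mathcal B-I)\det(\mathcal S-\nu I),
$$

locally uniformly in $\nu\in\mathbb C$. Hurwitz's theorem completes the proof. ∎

**Theorem 5.1.** Under Assumption 2, suppose that $L$ is not symmetric.

(a) There are $N$ planes in $\mathbb R^3$ whose intersection is $\{0\}$ and which have the following property. If the $T_i$ are their normal cone operators, the algorithm diverges exponentially for every $\alpha>0$ and every $\phi^0$.

(b) For every $\alpha>0$, there are strongly convex quadratics $f_i$ on $\mathbb R^2$ such that the algorithm with $T_i=\nabla f_i$ and $\phi^0=\pi$ diverges exponentially.

**Proof.** By Lemmas 5.1 and 5.2, an eigenvalue of $\mathcal S$ with positive real part gives divergence for all small $\theta>0$.

**(a)** Take $n=3$ and $R=0$. Choose $B\in\mathbb R^{N\times2}$ with $B^\top(L-L^\top)B\ne0$. After multiplying $B$ on the right by a rotation,

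$$
B^\top LB=\begin{pmatrix}l_1&\tau\\-\tau&l_2\end{pmatrix},\qquad\tau\ne0.
$$

Scaling the columns of $B$ by $t$ and $1/t$ preserves $\tau$ and replaces the diagonal by $(t^2l_1,t^{-2}l_2)$. If some $l_j<0$, choose $t$ to make the trace negative. Otherwise choose $t$ with $|t^2l_1-t^{-2}l_2|<2|\tau|$, which makes the eigenvalues nonreal.

In either case, $B^\top LBp=\lambda p$ for some complex $p\ne0$ and some $\lambda\notin[0,\infty)$. Choose $\nu$ with $\nu^2=-\lambda/N$ and $\operatorname{Re}\nu>0$. Then $(p,LBp/\nu)$ is an eigenvector of $\mathcal S$ with eigenvalue $\nu$.

Finally, a common point of the planes satisfies $y\mathbf 1=\theta Bp$. Multiplication by $B^\top(L-L^\top)$ gives $B^\top(L-L^\top)Bp=0$. A nonzero skew matrix of order two is invertible, so $p=0$ and $y=0$.

**(b)** Take $n=2$, so that $B$ is a vector $b$. For some $i$, row $i$ and column $i$ of $L$ differ. They share the entry $L_{ii}=\beta(1-w_{ii})\pi_i>0$, so they are linearly independent. Choose $b$ with

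$$
(Lb)_i=1,\qquad(L^\top b)_i=-1.
$$

Then $b$ is not constant, and

$$
b^\top Lb=\frac\beta2\sum_{j,l}w_{jl}\pi_l(b_j-b_l)^2>0.
$$

For $R=0$, the map $\mathcal S$ has rank at most two. Its nonzero eigenvalues are the two simple, purely imaginary roots of $N\nu^2=-b^\top Lb$. For such a root, $(1,Lb/\nu)$ is a right eigenvector and $(p,u)\mapsto-N\nu p+b^\top u$ is a left eigenvector. Their pairing is $-2N\nu$. The derivative formula for a simple eigenvalue gives

$$
\frac{\partial\nu}{\partial r_i}\Big|_{R=0}
=-\frac{(L^\top b)_i(Lb)_i}{2\,b^\top Lb}=\frac1{2\,b^\top Lb}>0.
$$

So $\operatorname{Re}\nu>0$ for small $r_i>0$. This persists when the other $r_j$ are positive and small enough.

Fix such an $R$, and then fix $\theta$ so that $\mathcal A_\theta$ has spectral radius greater than one. Adding a small positive multiple of $|z|^2$ to each function (5.2) makes it strongly convex. By continuity, the spectral radius stays above one. ∎

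**Corollary 5.1.** Under Assumption 2, fix $n\ge2$ and $\alpha>0$. The following are equivalent.

1. $W$ is reversible.
2. For all operators satisfying Assumption 1 and all $(Z^0,\phi^0)$, the agents converge to a common solution.
3. For all strongly convex quadratic costs and all $(Z^0,\phi^0)$, the sequence $\{Z^k\}$ is bounded.

If $n\ge3$, or if $W$ is doubly stochastic, statements 1 and 2 remain equivalent when $\phi^0=\mathbf 1$ is prescribed.

**Proof.** Combine Theorems 4.1 and 5.1. In higher dimensions, give each additional coordinate $t$ the cost $t^2/2$. ∎

**Example 5.1.** Let $N=3$, $\beta=1/2$ and $W=\frac13\mathbf 1\mathbf 1^\top+\epsilon(S-S^\top)$, where $S$ is the cyclic shift and $0<\epsilon<1/3$. Give agent $j$ the equation

$$
y=\theta\Big(p_1\cos\frac{2\pi j}3+p_2\sin\frac{2\pi j}3\Big),
$$

where $\pi$ here is the usual constant. The eigenvalues of $B^\top LB$ are $\frac34(1\pm\mathrm i\sqrt3\,\epsilon)$. Hence the iteration has an eigenvalue of modulus

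$$
1+\frac\theta2\operatorname{Im}\sqrt{1+\mathrm i\sqrt3\,\epsilon}+o(\theta).
$$

Thus an arbitrarily small circulation added to exact averaging causes divergence.

**Remark 5.1.** Suppose that $C$ satisfies (5.1) and uses only links of $\mathcal G$. If $L$ is symmetric, its off-diagonal support consists of two-way links. These links connect all agents, since otherwise $\operatorname{null}\{L\}$ would have dimension at least two. So if the two-way links do not connect the network, Theorem 5.1(a) applies to every such choice of $W$ and $\tilde W$.

**Remark 5.2.** The costs $\frac12z^\top Q_iz$ in Theorem 5.1(b) arise as the dual of minimizing $\sum_i\frac12y_i^\top Q_i^{-1}y_i$ subject to $\sum_iy_i=0$ in $\mathbb R^2$. On a nonreversible network with $\beta$ satisfying (4.5), the dual method of Example 2.2 therefore always converges with one coupled constraint, and can diverge with two.

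### Sharpness of the Penalty Threshold

**Theorem 5.2.** Let $\beta\in(0,1/2]$ and $0\le\alpha\mu<m_\beta$. There is a doubly stochastic matrix $W$ on a directed ring such that the algorithm with $n=1$, $T_i(z)=\mu z$ and $\phi^0=\mathbf 1$ diverges exponentially.

**Proof.** Put $m=\alpha\mu$, and let $W\xi=\lambda\xi$ with $\xi\ne0$. Suppose that $\zeta\ne1$ solves

$$
(1+m)\zeta(\zeta-1)+\beta=\lambda(\zeta-1+\beta).\tag{5.5}
$$

Then $\big(\xi,\ \beta(1-\lambda)\xi/(\zeta-1)\big)$ is an eigenvector of $\mathcal A$ with eigenvalue $\zeta$.

For $|\zeta|=1$ and $t=|\zeta-1|^2$, expansion gives

$$
|(1+m)\zeta(\zeta-1)+\beta|^2-|\zeta-1+\beta|^2=t\big(\chi(m)+\beta(1+m)t\big).
$$

Since $\chi(m)<0$, this is negative for small $t>0$. Regard (5.5) as defining $\lambda=\lambda(\zeta)$ for $|\zeta|\ge1$. We have found $\zeta_0$ on the unit circle with $|\lambda(\zeta_0)|<1$. As $r\to\infty$, $|\lambda(r\zeta_0)|\to\infty$, so $|\lambda(r\zeta_0)|=1$ for some $r>1$.

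The set of $\lambda$ for which (5.5) has a root outside the closed unit disc is open, and we have shown that it meets the unit circle. For large $N$ and small $\epsilon>0$, it therefore contains an eigenvalue of $W=\epsilon I+(1-\epsilon)S$, where $S$ is the cyclic shift on $N$ agents. Lemma 5.1 applies. ∎

Thus $m_\beta$ cannot be lowered in Theorem 4.3. The same example shows that the bound on $\beta$ in Theorem 4.2 must depend on the network.

**Remark 5.3.** Strong monotonicity cannot replace strong convexity in Theorem 4.3. Let $W$ be doubly stochastic with an eigenvalue $\lambda$ such that $\operatorname{Im}\lambda>0$. On $\mathbb R^2=\mathbb C$, take $T_i(z)=(\mu+\mathrm it)z$. For $m=\alpha(\mu+\mathrm it)$ and $t\to\infty$, equation (5.5) has a root

$$
\zeta=1-\frac{\beta(1-\lambda)}{1+m}+O(t^{-2}),\qquad
|\zeta|=1+\frac{\beta\operatorname{Im}\lambda}{\alpha t}+O(t^{-2}).
$$

So divergence is possible however large $\alpha\mu$ is.

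## 6 Conclusions

In dimension at least two, push-sum extends the convergence of Proximal-Correction to exactly those column stochastic matrices that satisfy detailed balance. On every other strongly connected network, the same iteration still solves coordinatewise problems with a weak correction, and strongly convex problems with a large penalty parameter. The constant in the penalty condition is optimal.

Three questions remain. We do not know whether the factor $\kappa$ in (4.5) is necessary. Theorems 4.2 and 4.3 prove convergence of the decisions and of $\sum_iv_i^k$, but not of each $v_i^k$. Finally, the proof of Lemma 4.2 uses a fixed matrix $W$, so the exact threshold for time-varying networks is not determined here.

## Appendix A. Proof of Proposition 4.1

After reflecting all variables if necessary, assume $\bar g\ge0$. Put $\tau=\max_i(x_i-x_i')$. The subgradient inequality gives

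$$
h(x)-h(x-r\mathbf 1)\le r\bar g\qquad(r\in\mathbb R).\tag{A.1}
$$

In particular, negative values of $r$ may be ignored in the definition of $\Gamma(x)$. It suffices to prove

$$
h(x)-h(x-r\mathbf 1)\le\tau\bar g+\Gamma(x')\tag{A.2}
$$

for every $r\ge0$ with $x-r\mathbf 1\in\operatorname{dom}h$.

The domain of $h$ is a product of intervals, and a convex function of one variable has nondecreasing increments. Hence, if $a\le a'$ componentwise, $t\ge0$, and $a-t\mathbf 1$ and $a'$ lie in $\operatorname{dom}h$, then so do $a$ and $a'-t\mathbf 1$, and

$$
h(a)-h(a-t\mathbf 1)\le h(a')-h(a'-t\mathbf 1).\tag{A.3}
$$

**Case 1: $0\le r\le\tau$.** Then (A.2) follows from (A.1) and $\Gamma(x')\ge0$.

**Case 2: $0\le\tau<r$.** Apply (A.3) with $a=x-\tau\mathbf 1$, $a'=x'$ and $t=r-\tau$. It gives

$$
h(x-\tau\mathbf 1)-h(x-r\mathbf 1)\le\Gamma(x').
$$

Adding (A.1), with $\tau$ in place of $r$, proves (A.2).

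**Case 3: $\tau<0$.** Let $x''=x'+\tau\mathbf 1$. Then $x\le x''\le x'$, so $x''\in\operatorname{dom}h$. Apply (A.3) with $a=x$, $a'=x''$ and $t=r$ to obtain

$$
h(x)-h(x-r\mathbf 1)\le h(x'')-h(x''-r\mathbf 1)\le h(x'')-h(x')+\Gamma(x').
$$

Next apply (A.3) with $a=x-\tau\mathbf 1$, $a'=x'$ and $t=-\tau$, and then use (A.1):

$$
h(x')-h(x'')\ge h(x-\tau\mathbf 1)-h(x)\ge-\tau\bar g.
$$

These two inequalities prove (A.2). ∎
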